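# Least favorable variances for the *t*-test with a single treated cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the *t*-test that compares one treated cluster with $m$ control clusters of unknown and unequal variances. Lau and Li (2025) assume that the treated standard deviation is at most $\rho$ times the $k$th smallest control standard deviation, and they reduce the size of the test to $k(2m+1-k)/2$ numerical optimizations. We improve both the hypothesis and the conclusion. At every level up to 5%, and usually far beyond, their critical values remain valid when the $k$th smallest standard deviation is replaced by the geometric mean of the $m-k+1$ largest. We also find the least favorable variances explicitly. For $k=1$, the critical value is a rescaled Student quantile for all $m\ge2$ and $\rho>0$. For $k\ge2$, no optimization is needed when $\rho\ge1$, and at the 5% level none is needed when $\rho\ge3/(m-1)$. Neither the constant $1$ nor the order $1/m$ can be improved.

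**Keywords:** Cluster-robust inference, single treated cluster, *t*-test, least favorable configuration, geometric mean.

## 1 Introduction

Many difference-in-differences studies evaluate a policy adopted by a single state or region. The treated cluster then supplies one estimate, whose variance cannot be learned without restricting the dependence inside the cluster. A test has to borrow its scale from the controls, and its critical value depends on how the treated and control variances are assumed to be related.

Conley and Taber (2011) and Ferman and Pinto (2019) handle this problem with many controls and with homogeneity or a model for the heteroskedasticity. For a fixed number of clusters, Ibragimov and Müller (2010, 2016) allow arbitrary variances, building on Bakirov (1998) and Bakirov and Székely (2006), but they need more than one treated cluster. Hagemann (2025) gives a rearrangement test for one treated cluster under a bound on relative variances. Alvarez, Ferman and Wüthrich (2025) survey the area.

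The closest work is Lau and Li (2025), henceforth LL. They assume $\sigma_{m+1}\le\rho\sigma_{(k)}$, where $\sigma_{m+1}$ is the treated standard deviation and $\sigma_{(k)}$ is the $k$th smallest among the controls. Their Theorem 4.3 expresses the size of the *t*-test through $k(2m+1-k)/2$ one-dimensional optimizations over unbounded intervals. Their Theorem 4.4 gives a closed form for $k=1$, $m\ge4$ and levels below a cutoff, which can be less than 5%. They also report numerical evidence (their Appendix A.3) that one simple configuration is often least favorable for general $k$. We know of no later sharpening of these results.

Our Theorem 4.1 goes further in three ways.

1. **A weaker assumption.** The order statistic $\sigma_{(k)}$ can be replaced by the geometric mean of $\sigma_{(k)},\dots,\sigma_{(m)}$ without changing the critical value.
2. **A wider closed form for $k=1$.** The cutoff in LL's Theorem 4.4 is replaced by an explicit and less restrictive one, which exceeds 5.7% for all $m\ge2$ and $\rho>0$.
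3. **A closed form for $k\ge2$.** We prove that the configuration suggested by LL is least favorable once $\rho$ exceeds an explicit threshold. At a fixed level this threshold is $O(1/m)$, uniformly in $k$. For smaller $\rho$ that configuration can fail to be least favorable, and we show that $k-1$ searches over $[0,1]$ suffice.

The theorem requires a lower bound on the critical value, which holds automatically at levels up to 5.7%. Below that bound we do not improve on LL.

Like LL and Bakirov (1989), we start from an integral formula for the rejection probability. LL vary two control variances while holding an eigenvalue fixed. We let that eigenvalue move, and we remove the resulting singularity by an integration by parts that leaves an integrand of tractable sign.

Section 2 gives an example and Section 3 describes the procedure. Section 4 contains the theory, Section 5 treats simultaneous inference, and Section 6 concludes. Proofs are in the appendices.

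## 2 Motivating example

**Example 2.1 (Difference-in-differences).** Let $\widehat\theta_j$ be the change in the mean outcome of cluster $j$ from before to after the policy date, and let only cluster $m+1$ be treated. Under parallel trends the controls estimate a common trend $\mu_0$, while $\widehat\theta_{m+1}$ estimates $\mu_1$, the trend plus the treatment effect.

Suppose that cluster sizes justify separate bounds $\sigma_{m+1}\le\rho_j\sigma_j$. With $k=1$, LL must take $\rho=\max_j\rho_j$. Our result allows $\rho=(\prod_j\rho_j)^{1/m}$. With nine controls and $\rho_j=2^{(j-5)/2}$, these choices are $4$ and $1$, and the 5% critical value falls from $9.26$ to $2.43$.

## 3 Inference procedure

### 3.1 Assumptions

Fix $m\ge2$, $k\in\{1,\dots,m\}$ and $\rho>0$, and put $r=m-k+1$.

**Assumption 3.1.** As the cluster size $n\to\infty$, the vector $\sqrt n(\widehat\theta_1-\mu_0,\dots,\widehat\theta_m-\mu_0,\widehat\theta_{m+1}-\mu_1)$ converges in distribution to $\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_{m+1}^2)\ne0$.

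Let $\sigma_{(1)}\le\dots\le\sigma_{(m)}$ be the ordered control standard deviations.

**Assumption 3.2.** $\sigma_{m+1}\le\rho G_k$, where $G_k=(\sigma_{(k)}\cdots\sigma_{(m)})^{1/r}$.

Since $G_k\ge\sigma_{(k)}$, LL's assumption implies Assumption 3.2. The converse is false whenever $k<m$.

### 3.2 Algorithm

Define
$$c_2=\frac1{\sqrt2},\qquad c_3=\frac2{\sqrt3},\qquad c_m=\sqrt{\frac{3(m-1)}{m(m-3)}}\quad(m\ge4),$$
and
$$\overline\alpha_{m,\rho}=\mathbb P\Big[|t_{m-1}|\sqrt{\rho^2+1/m}>c_m\Big].$$
Here $t_\nu$ is a Student variable with $\nu$ degrees of freedom. We write $t_{\nu,\alpha/2}$ for its upper $\alpha/2$ quantile.

For $c>0$, let $\kappa=mc^2/(m-1)$, and let $x_*$ be the unique positive solution of
$$m\rho^2x+\frac{rx}{m+(k-1)x}=\kappa. \tag{1}$$
This equation is at most quadratic in $x$. Set
$$q_m(c;k,\rho)=\frac2\pi\int_0^{\pi/2}\Big(1+\frac{x_*}{\sin^2\varphi}\Big)^{-\frac{r-1}2}\Big(1+\frac{(k-1)\rho^2x_*^2}{\kappa\sin^2\varphi}\Big)^{-\frac12}d\varphi. \tag{2}$$

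**Algorithm 3.1.** To test $\mu_1=\mu_0$ at a level $\alpha<1/2$ with $\alpha\le\overline\alpha_{m,\rho}$:

1. Compute $\widehat T_m=(\widehat\theta_{m+1}-\overline\theta)/\widehat S_m$, where $\overline\theta$ and $\widehat S_m^2$ are the sample mean and sample variance of the control estimates.
2. Solve $q_m(c^*;k,\rho)=\alpha$. For $k=1$ the solution is $c^*=\sqrt{\rho^2+1/m}\;t_{m-1,\alpha/2}$. If Corollary 4.1 applies, take $\mathrm{cv}=c^*$. Otherwise let $\mathrm{cv}$ be the smallest $c\ge c_m$ at which the size given by Theorem 4.1 is at most $\alpha$.
3. Reject if $|\widehat T_m|>\mathrm{cv}$.

The corresponding confidence interval for $\mu_1-\mu_0$ is $\widehat\theta_{m+1}-\overline\theta\pm\mathrm{cv}\,\widehat S_m$.

## 4 Theory

### 4.1 The normal framework

Let $\psi_j\sim\mathcal N(0,\sigma_j^2)$, $1\le j\le m+1$, be independent. Let $\overline\psi$ and $S_m^2$ be the sample mean and sample variance of the first $m$. Write $T_m=(\psi_{m+1}-\overline\psi)/S_m$ and
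$$P_c(\sigma)=\mathbb P\big[|\psi_{m+1}-\overline\psi|>cS_m\big],\qquad \sigma=(\sigma_1,\dots,\sigma_{m+1}).$$
By LL's Theorem 4.1, Assumption 3.1 and $\mu_1=\mu_0$ imply $\mathbb P[|\widehat T_m|>c]\to P_c(\sigma)$ for every positive $c\ne m^{-1/2}$. It therefore suffices to study
$$p_m(c;k,\rho)=\sup_{\sigma_{m+1}\le\rho\sigma_{(k)}}P_c(\sigma),\qquad p^G_m(c;k,\rho)=\sup_{\sigma_{m+1}\le\rho G_k}P_c(\sigma).$$

The configuration suggested by LL is $\sigma^*=(\mathbf 1_r,\mathbf 0_{k-1},\rho)$. Lemma A.1 shows that $P_c(\sigma^*)=q_m(c;k,\rho)$. Hence $q_m\le p_m\le p_m^G$, and $q_m$ decreases continuously and strictly from $1$ to $0$ as $c$ increases.

### 4.2 The maximum rejection probability

The first lemma identifies two changes of the variances that always raise the rejection probability.

**Lemma 4.1.** *Let $c\ge c_m$, $\sigma_{m+1}>0$ and $\sigma_1=\max_{j\le m}\sigma_j>0$.*

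*(a) $\partial P_c/\partial\sigma_1<0$.*

*(b) If $0<\sigma_2<\sigma_1$, then $P_c$ strictly increases when $\sigma_1$ and $\sigma_2$ are moved slightly toward each other with $\sigma_1\sigma_2$ fixed.*

The second concerns the $k-1$ controls that the assumption leaves unrestricted. It uses the condition
$$(m-1)\rho^2\ \ge\ \frac{rx_*}{m+(k-1)x_*}. \tag{3}$$

**Lemma 4.2.** *Let $c\ge c_m$ and $k\ge2$, and suppose that (3) holds. At any $\sigma=(\mathbf 1_r,\gamma\mathbf 1_\ell,\mathbf 0_{k-1-\ell},\rho)$ with $1\le\ell\le k-1$ and $0<\gamma<1$, we have $\partial P_c/\partial\sigma_{r+1}<0$.*

Together they give our main result.

**Theorem 4.1.** *Let $m\ge2$, $1\le k\le m$, $\rho>0$ and $c\ge c_m$.*

*(i) We have*
$$p^G_m(c;k,\rho)=p_m(c;k,\rho)=\max_{0\le\ell\le k-1}\ \max_{0\le\gamma\le1}P_c(\mathbf 1_r,\gamma\mathbf 1_\ell,\mathbf 0_{k-1-\ell},\rho).$$

*(ii) If $k=1$, this common value is $\mathbb P\big[|t_{m-1}|\sqrt{\rho^2+1/m}>c\big]$.*

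*(iii) If $k\ge2$ and (3) holds, this common value is $q_m(c;k,\rho)$.*

### 4.3 Closed-form critical values

**Corollary 4.1.** *We have $\overline\alpha_{m,\rho}>0.057$ for all $m\ge2$ and $\rho>0$. In each of the following cases, the solution $c^*$ of $q_m(c^*;k,\rho)=\alpha$ is the smallest valid critical value, both under Assumption 3.2 and under LL's assumption.*

*(a) $k=1$ and $\alpha\le\overline\alpha_{m,\rho}$.*

*(b) $k\ge2$, $\alpha\le\overline\alpha_{m,\rho}$ and $\rho^2\ge\dfrac{m-k+1}{(m-1)(k-1)}$. The last inequality holds whenever $\rho\ge1$.*

*(c) $\alpha=0.05$ and $\rho\ge3/(m-1)$.*

*(d) $\alpha\le0.05$ and $\rho\ge\{1+2\log(1/\alpha)\}/(m-1)$.*

LL's cutoff on $c$ is at least $c_m$ by definition, so case (a) contains their closed form. Table 1 shows the gain.

**Table 1.** Largest level, in percent, for which the closed form with $k=1$ is proved. Each cell gives the value in LL's Table 2, then $\overline\alpha_{m,\rho}$.

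| $m$ | $\rho=0.2$ | $\rho=0.5$ | $\rho=1$ |
|---|---|---|---|
| 5 | 4.4 / 8.9 | 6.4 / 17.8 | 9.5 / 37.4 |
| 10 | 4.5 / 13.1 | 7.3 / 32.1 | 9.0 / 56.8 |
| 25 | 4.4 / 21.3 | 6.1 / 50.8 | 6.3 / 72.6 |

As an illustration of case (b), take $m=5$, $k=2$ and $\rho=1$. LL obtain the 5% critical value $3.459$ by numerical optimization. At this value, (1) gives $x_*\approx2.710$ and (2) gives $q_m\approx0.050$.

### 4.4 Sharpness

Some lower bound on $c$ is unavoidable. If only one control has positive variance and $\sigma_{m+1}=0$, then $|T_m|=m^{-1/2}$, so $p_m=1$ for $c<m^{-1/2}$. The next result addresses the other hypotheses.

**Proposition 4.1.**

*(i) Let $m\ge3$ and $k=1$. If $G_1$ is replaced by a power mean of any positive order, the formula in Theorem 4.1(ii) fails for all large $c$.*

*(ii) If $k=2$ and $0<\rho<1$, then $p_m(c;2,\rho)>q_m(c;2,\rho)$ for all large $c$.*

*(iii) Let $k=2$, and fix $\alpha$ such that the upper $\alpha/2$ normal quantile $\zeta$ exceeds $\sqrt3$. If $m\to\infty$ and $m\rho\to\beta\in(0,\sqrt{\zeta^2-3})$, then $p_m(c^*;2,\rho)>\alpha$ for all large $m$.*

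Thus $\rho\ge1$ is the weakest condition under which $\sigma^*$ is least favorable for all $k$ and all $c\ge c_m$. Likewise, the constant $3$ in Corollary 4.1(c) cannot be replaced by $0.9$.

## 5 Simultaneous inference

LL invert their test to obtain the sets
$$\mathcal I_k=\{\rho\ge0:p_m(|T_m|;k,\rho)>\alpha\}\cup\{\infty\}.$$
They show that, in the absence of a treatment effect, these sets cover the ratios $\sigma_{m+1}/\sigma_{(k)}$ simultaneously. The same sets give lower bounds on the smaller quantities
$$\rho_k^G=\inf\{\rho\ge0:\sigma_{m+1}\le\rho G_k\}.$$

**Corollary 5.1.** *In the setting of Section 4.1, let $\alpha\le0.05$ and let some control variance be positive. Then $\mathbb P[\rho^G_k\in\mathcal I_k\text{ for all }k]\ge1-\alpha$.*

For $k=1$, a lower bound of $2$ now says that explaining away the estimate requires a treated standard deviation twice the geometric mean of the controls, and not merely twice their minimum.

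## 6 Conclusion

At the usual levels, the *t*-test with one treated cluster needs only a geometric-mean bound on relative heterogeneity. Its least favorable variances are explicit, except when $k\ge2$ and $\rho=O(1/m)$. An explicit solution in that range, and for $c<c_m$, remains open.

## Appendix A. Technical lemmas

Throughout this appendix, $\sigma_{m+1}>0$ and some control variance is positive. Put
$$\tau=\frac{\kappa+1}{m\kappa},\qquad w=\sigma_{m+1}^2,\qquad x_j=\kappa\sigma_j^2.$$
Sums and products run over the controls. The condition $c\ge c_m$ is equivalent to $\tau\le1/\min\{3,m-1\}$.

### A.1 Integral representation

This subsection recasts LL's representation in a convenient normalization. The test rejects when $\psi^\top V\psi<0$, where
$$V=\begin{pmatrix}\kappa(I-\tau\mathbf 1\mathbf 1^\top)&\mathbf 1\\ \mathbf 1^\top&-m\end{pmatrix}.$$
For $t>0$ let
$$z_j=\frac1{1+tx_j},\qquad Q=\prod_j(1+tx_j),\qquad \phi_j=t(w+\tau x_j)z_j.$$
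A Schur complement and the rank-one determinant formula give $\det(I+t\Sigma V)=Q\{1-tmw-(\tau-tw)\sum_j(1-z_j)\}$. Equivalently,
$$F(t):=-\det(I+t\Sigma V)=Q\Big(\sum_j\phi_j-1\Big). \tag{A.1}$$

The sum $\sum_j\phi_j$ has positive derivative and increases from $0$ to a limit of at least $m\tau>1$. So $F$ has exactly one positive root, and this root is simple. Multiplying all variances by a constant does not change $P_c$, so we may assume that the root is $t=1$. We call such a configuration *normalized*.

For a normalized configuration and $s=t-1\ge0$, define
$$y_j=\frac{x_j}{1+x_j},\qquad u_j=\frac1{1+sy_j},\qquad b=\tau-w,$$
$$a_j=\phi_j(1)=w+by_j,\qquad d_j=\tau-a_j=b(1-y_j),\qquad g=\sum_ja_jz_j.$$
Then $\sum_ja_j=1$ and $\sum_jd_j=1/\kappa$. Hence $b>0$ and, with $Y=\sum_jy_j$,
$$\kappa b=\frac1{m-Y},\qquad \kappa mw+\frac Y{m-Y}=\kappa. \tag{A.2}$$
Primes denote derivatives in $s$. Direct calculation gives
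$$z_j=(1-y_j)u_j,\qquad 1-z_j=ty_ju_j,\qquad -z_j'/z_j=y_ju_j,\qquad \phi_j=a_j+sa_jz_j.$$
In particular $F=s\Pi$, where
$$\Pi(t)=Qg=\sum_ja_j\prod_{i\ne j}(1+tx_i).$$

**Lemma A.1.** *For a normalized configuration,*
$$P_c=\frac2\pi\int_0^{\pi/2}\Pi(\sin^{-2}\varphi)^{-1/2}d\varphi=\frac1\pi\int_1^\infty\frac{dt}{t\sqrt{F(t)}}.$$
*Moreover, $P_c(\sigma^*)=q_m(c;k,\rho)$.*

*Proof.* The matrix $\Sigma^{1/2}V\Sigma^{1/2}$ has one eigenvalue $-1$. Its other eigenvalues $\lambda_j$ are nonnegative, and $\Pi=\prod_j(1+t\lambda_j)$. Thus $P_c=\mathbb P[\xi_0^2>\sum_j\lambda_j\xi_j^2]$ for independent standard normal $\xi_j$. Apply Craig's (1991) formula
$$\mathbb P[\xi_0^2>v]=\frac2\pi\int_0^{\pi/2}e^{-v/(2\sin^2\varphi)}d\varphi\qquad(v\ge0),$$
take expectations, and substitute $t=\sin^{-2}\varphi$.

At the normalized version of $\sigma^*$, $r$ of the $x_j$ equal some $x$, the others vanish, and $w=\rho^2x/\kappa$. The second identity in (A.2) becomes (1), so $x=x_*$. Finally, $\Pi=(1+tx_*)^{r-1}\{1+t(k-1)wx_*\}$, which gives (2). ∎

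### A.2 Derivatives of the rejection probability

Define
$$\nu_j=\frac{a_jz_j}g,\qquad h_{ij}=\frac{3bz_iz_j}g,\qquad W_i=z_iQ^{-1/2}g^{-3/2}.$$
Note that $\sum_j\nu_j=1$ and $3d_i\nu_ju_i=a_jh_{ij}$. We also use the identity
$$a_j(1-y_j)-d_iy_j=w(1-y_i)+a_j(y_i-y_j). \tag{A.3}$$

**Lemma A.2.** *The following derivatives are evaluated at a normalized configuration, with all other variances held fixed.*

*(a) If $x_i>0$, then $\partial P_c/\partial x_i=-\frac1{2\pi}\int_0^\infty s^{-1/2}W_iI_i\,ds$, where*
$$I_i=\sum_{j\ne i}u_j\big\{w(1-y_i)+a_j(y_i-y_j)(1-h_{ij})\big\}. \tag{A.4}$$

*(b) If $x_1>x_2>0$, use the coordinates $e_1=x_1+x_2$ and $e_2=x_1x_2$. Then $\partial P_c/\partial e_1=-\frac1{2\pi}\int_0^\infty s^{-1/2}WJ\,ds$, where $W=z_2W_1$ and*
$$J=w+\sum_{j\ge3}a_jz_j-A\Lambda,\qquad A=b(1-y_1-y_2),$$
$$\Lambda=-2W'/W=\sum_{j\ge3}y_ju_j+3y_2u_2+3\sum_{j\ge2}\nu_j(y_1-y_j)u_1u_j.$$

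*Proof.* Let $\varepsilon$ be the increment of the variable concerned, and write $\partial_\varepsilon F=tN(t)$. Expanding (A.1) gives
$$N=Qz_i\Big(\sum_{j\ne i}\phi_j-1+\tau\Big)\ \text{ in (a)},\qquad N=Qz_1z_2\Big(\sum_{j\ge3}\phi_j-1+\tau+tw\Big)\ \text{ in (b)}.$$
In both cases $N\Pi^{-3/2}=W(A+sB)$ with $A$ constant. In (a), $W=W_i$, $A=d_i$ and $B=\sum_{j\ne i}a_jz_j$. In (b), $W$ and $A$ are as stated and $B=w+\sum_{j\ge3}a_jz_j$.

Let $t_\varepsilon$ be the positive root of $F_\varepsilon$. Its derivative at $\varepsilon=0$ is $-\eta$, where $\eta=N(1)/\Pi(1)$. The renormalized configuration has polynomial $F_\varepsilon(t_\varepsilon t)=(t-1)\Pi_\varepsilon(t)$. The set of positive variances does not change, so $\Pi_\varepsilon$ has constant degree and smooth positive coefficients. Hence $\partial_\varepsilon\log\Pi_\varepsilon$ is bounded for $t\ge1$ and small $\varepsilon$, and we may differentiate Lemma A.1 under the integral:
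$$\partial_\varepsilon P_c=-\frac1{2\pi}\int_1^\infty(N-\eta F')F^{-3/2}dt.$$

The part of this integral over $t>1+\delta$ equals
$$\int_\delta^\infty s^{-3/2}W(A+sB)\,ds-\frac{2\eta}{\sqrt{\delta\,\Pi(1+\delta)}}.$$
Put $\Lambda=-2W'/W$. Since $W_i\le\Pi^{-1/2}/a_i=O(s^{-1/2})$, integration by parts gives
$$\int_\delta^\infty s^{-3/2}W\,ds=2\delta^{-1/2}W(\delta)-\int_\delta^\infty s^{-1/2}W\Lambda\,ds.$$
We have $AW(0)=\eta\,\Pi(1)^{-1/2}$, so the singular terms cancel up to $O(\delta^{1/2})$. Letting $\delta\downarrow0$,
$$\partial_\varepsilon P_c=-\frac1{2\pi}\int_0^\infty s^{-1/2}W(B-A\Lambda)\,ds.$$

It remains to compute $\Lambda$. From $-g'/g=\sum_j\nu_jy_ju_j$ and $y_iu_i-y_ju_j=(y_i-y_j)u_iu_j$,
$$-2W_i'/W_i=\sum_{j\ne i}u_j\{y_j+3\nu_ju_i(y_i-y_j)\}.$$
Together with (A.3), this gives (a). Taking $i=1$ and adding $2y_2u_2$ gives (b). ∎

### A.3 Two auxiliary facts

When $m=3$ and $\tau\le1/2$, we have
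$$a_j=1-2\tau+\sum_{i\ne j}d_i\ \ge\ \sum_{i\ne j}d_i. \tag{A.5}$$

**Lemma A.3.** *Let $x_1=\max_jx_j$ and $j\ne1$. Then $h_{1j}$ is nonincreasing in $s$. If $\tau\le1/3$, then $h_{1j}\le1$. If $m=3$ and $\tau\le1/2$, then $h_{1j}\le3/4$.*

*Proof.* Each ratio $z_i/z_1$ is nondecreasing in $s$ and at least $1$, so the same holds for $g/z_1$. Also $z_j\le1$ is nonincreasing. This proves the monotonicity and the bound $h_{1j}\le3b<3\tau$.

For $m=3$, (A.5) and $d_1=\min_id_i$ give
$$\sum_ia_id_i\ge2(d_1d_2+d_1d_3+d_2d_3)\ge4d_1d_j.$$
Therefore $h_{1j}\le h_{1j}(0)=3d_1d_j/\sum_ia_id_i\le3/4$. ∎

The next fact is a form of LL's Lemma A.2. We give a short proof by convexity.

**Lemma A.4.** *Let $\tau<1$. If two control variances are positive and distinct, then $P_c$ does not have a local maximum as a function of these two variances.*

*Proof.* Normalize, and label the two controls $1$ and $2$. Vary them with $y_1+y_2$ fixed. This preserves $\sum_ja_j=1$, and hence the normalization. Since
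$$1+e_1+e_2=\frac{2+e_1}{2-y_1-y_2},$$
the curve is parametrized by $e_1$ in an open interval, and $e_2$ is affine in $e_1$.

By (A.1), $F(t)$ is affine in $(e_1,e_2)$, and so it is affine in $e_1$ along the curve. It is not constant, because its coefficient of $t$ is $mw-(1-\tau)\sum_jx_j$. Lemma A.1 and the strict convexity of $v\mapsto v^{-1/2}$ show that $P_c$ is strictly convex in $e_1$. ∎

## Appendix B. Proofs of theorems and lemmas

### B.1 Proof of Lemma 4.1

**The case $m=2$.** Here $1/2<\tau\le1$. Without normalizing,
$$F=-1+t\{2w-(1-\tau)e_1\}+t^2\{we_1+(2\tau-1)e_2\}=(\mu t-1)(1+\lambda t)$$
for some $\mu,\lambda>0$. The probability $P_c=\mathbb P[\mu\xi_0^2>\lambda\xi_1^2]$ is a smooth function, with positive derivative, of
$$\frac{\mu-\lambda}{\sqrt{\mu\lambda}}=\frac{2w}{\sqrt{we_1+(2\tau-1)e_2}}-\frac{1-\tau}{\sqrt{w/e_1+(2\tau-1)e_2/e_1^2}}.$$
This expression has a negative derivative in $e_1$ for fixed $e_2$. It also has a negative derivative in $x_1$ when $x_1\ge x_2$, since $\partial(e_2/e_1^2)/\partial x_1\le0$ there. Both claims follow.

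**Part (a) for $m\ge3$.** By Lemma A.3, every term of $I_1$ in (A.4) is positive.

**Part (b) for $m\ge3$.** The move lowers $e_1$ with $e_2$ fixed, so we use Lemma A.2(b). As $W=O(s^{-3/2})$, the function $s^{-1/2}W$ is proportional to a probability density on $(0,\infty)$. Write $E$ for the corresponding expectation. We must show that $E[J]>0$.

If $A\le0$, then $J\ge w>0$ because $\Lambda\ge0$. So suppose that $A>0$. Then $y_1+y_2<1$ and $A=d_1-by_2\le d_1$. We have $3A\nu_ju_1=(A/d_1)a_jh_{1j}$ and
$$a_j(1-y_j)-Ay_j=w(1-y_1-y_2)+a_jy_2+a_j(y_1-y_j).$$
Using $h_{1j}\le1$ for $j\ge3$, and $u_2\le1$, we obtain
$$J\ \ge\ w+y_2\sum_{j\ge3}a_ju_j-3Ay_2-\frac{Aa_2}{d_1}h_{12}(y_1-y_2). \tag{B.1}$$

Let $m=3$. By (A.5), $a_2\ge2d_1$. Since $A=d_1-(a_2-w)$ and $a_2\ge w$,
$$\frac{Aa_2}{d_1}=a_2-(a_2-w)\frac{a_2}{d_1}\le w,\qquad\text{and so}\qquad A\le\frac w2.$$
With $h_{12}\le3/4$, (B.1) gives $J\ge w\{1-\frac34(y_1+y_2)\}>0$.

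Let $m\ge4$, so that $\tau\le1/3$. The identity $\int_0^\infty(s^{1/2}W)'\,ds=0$ says that $E[s\Lambda]=1$. Also $s\Lambda\ge\sum_{j\ge3}(1-u_j)$ and $a_j\le a_1$. It follows that
$$E\Big[\sum_{j\ge3}a_ju_j\Big]\ge(1-a_1-a_2)-a_1.$$
Insert this in (B.1), and use $Ah_{12}/d_1\le1$ and $a_j=w+by_j$:
$$\begin{aligned}E[J]&\ge w+y_2(1-2a_1-a_2)-3b(1-y_1-y_2)y_2-a_2(y_1-y_2)\\&=w(1-y_1+y_2)+(1-3\tau)y_2+3by_2^2>0.\end{aligned}$$
∎

### B.2 Proof of Lemma 4.2

Normalize, and put $i=r+1$ and $\Delta=y_1-y_i\in(0,y_1)$. Each $y_j$ equals $y_1$, $y_i$ or $0$, and $\kappa w=\rho^2x_1$. We show that $I_i>0$ for every $s$.

**Step 1: a consequence of (3).** Since $Y\ge ry_1$, (A.2) gives
$$m\rho^2x_1+\frac{rx_1}{m+(k-1)x_1}\le\kappa,$$
so $x_1\le x_*$. Since $m-Y\ge m(1-y_1)+(k-1)\Delta$, (A.2) and (3) give
$$r\kappa b\Delta\le\frac{r\Delta}{m(1-y_1)+(k-1)\Delta}<\frac{rx_1}{m+(k-1)x_1}\le(m-1)\rho^2.$$
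Multiplying by $y_1u_1/\kappa$, we obtain
$$D:=(m-1)wz_1-rby_1u_1\Delta>0. \tag{B.2}$$

Let $C_j=u_j\{w(1-y_i)+a_j(y_i-y_j)\}$. Its possible values are
$$C_j=\begin{cases}wz_1-by_1u_1\Delta&\text{if }y_j=y_1,\\ wz_i\ \ (\ge wz_1)&\text{if }y_j=y_i,\\ w\ \ (\ge wz_1)&\text{if }y_j=0.\end{cases} \tag{B.3}$$
If $y_j>0$, the $j$th term of (A.4) is at least $C_j$, because $y_j\ge y_i$. If $y_j=0$, that term equals $w(1-3d_iy_iu_i/g)$. Hence $I_i\ge D>0$, provided that
$$\frac{3d_iy_iu_i}g\le1-z_1=ty_1u_1 \tag{B.4}$$
whenever some control variance is zero.

Assume from now on that some control variance is zero, and put $L=\sum_jy_ju_j$. By (A.3) and (B.3),
$$g-d_iL=\sum_jC_j\ge w+D>w. \tag{B.5}$$

**Step 2: proof of (B.4) for $m\ge4$.** By (B.5),
$$1-g=t\sum_ja_jy_ju_j\le ta_1L\le\frac{ta_1g}{d_i}.$$
Thus
$$\frac{d_i}g\le d_i+ta_1=tw+b(1+\Delta+sy_1).$$
Next, $y_i(1+\Delta+sy_1)\le y_1(1+sy_i)$, $y_iu_i\le y_1u_1$ and $tu_1\ge1$. Therefore
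$$\frac{3d_iy_iu_i}g\le3wty_iu_i+3by_1\le3\tau\,ty_1u_1\le ty_1u_1.$$

**Step 3: proof of (B.4) for $m=3$.** Now $i=2$, $y_3=0$, $d_3=b$ and $a_3=w$. Let $g_0=\sum_ja_jd_j/b$ be the value of $g$ at $s=0$. By (A.5),
$$w\ge d_1+d_2,\qquad g_0\ge2(d_1+d_2).$$
By (B.5) and $d_1\ge d_2(1-y_1)$, we also have
$$g_0\ge d_1+d_2(1+y_1+y_2)\ge d_2(2+y_2).$$
If $2d_1\ge d_2$, the first bound on $g_0$ gives $g_0\ge3d_2$. Otherwise $y_1>(1+y_2)/2$, and the second gives
$$y_1g_0\ge d_2(1+y_2)(2+y_2)/2\ge3d_2y_2.$$
In both cases $g_0/d_2\ge\max\{2,\,3y_2/y_1\}$.

Each $tz_j$ is nondecreasing and $tz_3=1+s$, so $tg\ge g_0+sw\ge g_0+sd_2$. Hence
$$\frac{tg}{d_2y_2u_2}\ge\Big(\frac{g_0}{d_2}+s\Big)\Big(\frac1{y_2}+s\Big)\ge\frac3{y_1}+3s=\frac3{y_1u_1},$$
which is (B.4). For $m=2$ no control variance is zero, so the proof is complete. ∎

### B.3 Proof of Theorem 4.1

Every configuration displayed in (i) satisfies LL's assumption. It is therefore enough to bound $P_c(\sigma^0)$ from above for each $\sigma^0$ satisfying Assumption 3.2.

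First let $\sigma^0_{m+1}>0$, and rescale so that $\sigma^0_{m+1}=\rho$. The function $P_c$ is continuous on the compact set
$$\mathcal K=\Big\{\sigma:\ \sigma_{m+1}=\rho,\ \ G_k\ge1,\ \ \max_{j\le m}\sigma_j\le\max_{j\le m}\sigma_j^0\Big\},$$
which contains $\sigma^0$. Take a maximizer over $\mathcal K$, labeled so that $\sigma_1\ge\dots\ge\sigma_m$. Note that $G_k^r$ is the largest product of $r$ control standard deviations, and that $\sigma_r>0$.

If $\sigma_1>\sigma_r$, apply Lemma 4.1(b) to these two controls. The move stays in $\mathcal K$ and increases $P_c$, which is impossible. So $\sigma_1=\dots=\sigma_r\ge1$.

If $\sigma_1>1$, or if $r<m$ and $\sigma_{r+1}=\sigma_1$, then a small decrease of $\sigma_1$ stays in $\mathcal K$. This contradicts Lemma 4.1(a). So exactly $r$ controls have standard deviation $1$, and the others lie in $[0,1)$.

By Lemma A.4, those in $(0,1)$ share one value $\gamma$. That lemma is needed only when $m\ge3$, where $\tau\le1/2$. The maximizer thus has the form displayed in (i).

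If $k=1$, the maximizer is $(\mathbf 1_m,\rho)$, under which $T_m\sim\sqrt{\rho^2+1/m}\;t_{m-1}$. If $k\ge2$ and (3) holds, Lemma 4.2 excludes values in $(0,1)$, so the maximizer is $\sigma^*$.

Finally, let $\sigma^0_{m+1}=0$. The configuration $\sigma^\varepsilon=(\sigma_1^0+\varepsilon,\dots,\sigma_m^0+\varepsilon,\rho\varepsilon)$ satisfies Assumption 3.2. The rejection region is open, so Fatou's lemma gives $P_c(\sigma^0)\le\liminf_{\varepsilon\downarrow0}P_c(\sigma^\varepsilon)$. The same upper bounds follow. ∎

### B.4 Proofs of Corollaries 4.1 and 5.1

*Proof of Corollary 4.1.* Put $j=\min\{m,4\}$, so that $\tau=1/(j-1)$ at $c=c_m$. Give $j$ controls unit variance and set all other variances to zero. The test then rejects when $(\sum_i\psi_i)^2>(j-1)\sum_i\psi_i^2$, which has probability $\mathbb P[|t_{j-1}|>j-1]$. For $j=2,3,4$ this is $0.5$, $0.183\ldots$ and $0.0576\ldots$. Hence
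$$p_m(c_m;k,\rho)>0.057\qquad\text{for all }k\text{ and all }\rho\ge0. \tag{B.6}$$
By Theorem 4.1(ii), $\overline\alpha_{m,\rho}=p_m(c_m;1,\rho)>0.057$.

No $c<c^*$ is valid, because $p_m\ge q_m$. Case (a) is immediate from Theorem 4.1(ii), and it covers $k=1$ in (c) and (d).

For $k\ge2$ it suffices to check (3) at $c_m$ and at $c^*$. Indeed, (3) at $c_m$ gives
$$q_m(c_m;k,\rho)=p_m(c_m;k,\rho)\ge\overline\alpha_{m,\rho}\ge\alpha.$$
So $c^*\ge c_m$, and Theorem 4.1(iii) applies at $c^*$.

In case (b), (3) holds for every $c$, because its right side is less than $r/(k-1)$.

In cases (c) and (d), $(m-1)\rho\ge3$. At $c_m$, the value of $\kappa$ is $1$, $2$ or $3/(m-3)$ according as $m=2$, $m=3$ or $m\ge4$. Thus $\kappa\le9/(m-1)\le(m-1)\rho^2$, and (1) shows that (3) holds at $c_m$.

At $c^*$, condition (3) reads $K\le(m-1)^2\rho^2$, where
$$K:=\frac{r(m-1)}{m-r+m/x_*}\le\min\{r^2,\,rx_*\}.$$
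The bound $r^2$ uses $m-1\le r(m-r)$. For $r\ge2$, dropping the last factor in (2) gives
$$\alpha\le\mathbb P[t_{r-1}^2>(r-1)x_*]\le(1+x_*)^{-(r-1)/2}.$$

In case (c), it follows that $x_*\le t^2_{r-1,0.025}/(r-1)$ for $r\ge2$. We verify $K\le9$, using $m\ge r+1$.

- For $r\le3$, $K\le r^2\le9$.
- For $r=4$, $x_*<4$, so $K\le4(m-1)/(1.25m-4)\le64/9$.
- For $r=5$, $x_*<2$, so $K\le5(m-1)/(1.5m-5)\le25/4$.
- For $r\ge6$, $K\le rx_*\le\frac65t_{5,0.025}^2<8$.

In case (d), put $M=2\log(1/\alpha)>1$. If $r-1<M$, then $K\le r^2<(1+M)^2$. Otherwise $x_*\le e^{M/(r-1)}-1\le2M/(r-1)$, and $K\le rx_*\le2M+2\le(1+M)^2$. ∎

*Proof of Corollary 5.1.* Suppose that $\rho_k^G\notin\mathcal I_k$ for some $k$. Then $\rho_k^G<\infty$ and $p_m(|T_m|;k,\rho_k^G)\le\alpha$. By (B.6), $|T_m|>c_m$.

Let $H(c)=P_c(\sigma)$ be the true tail function of $|T_m|$. Theorem 4.1(i) gives $H(|T_m|)\le\alpha$. If $\rho_k^G=0$ the theorem is not needed, since the two assumptions then coincide. The event $H(|T_m|)\le\alpha$ does not depend on $k$ and has probability at most $\alpha$. ∎

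### B.5 Proof of Proposition 4.1

(i) A power mean of positive order allows $\sigma_{m+1}>0$ with $\sigma_1>0$ and all other control variances zero. Then $|T_m|=\sqrt m\,|\psi_{m+1}/\psi_1-1/m|$ has a tail of order $1/c$. The Student tail is $O(c^{-2})$ for $m\ge3$.

(ii) and (iii). Consider $\sigma=(\mathbf 1_{m-1},\gamma,\rho)$ with small $\gamma>0$. By (A.4),
$$I_m=(m-1)u_1\{w(1-y_m)-a_1(y_1-y_m)(1-h_{1m})\}.$$
By Lemma A.3, $h_{1m}$ is largest at $s=0$. Let $h_0$ be this largest value when $\gamma=0$. Suppose that
$$\frac{a_1y_1}w(1-h_0)>1\qquad\text{at }\gamma=0. \tag{B.7}$$
By continuity, for all small $\gamma>0$ we then have $I_m<0$ at every $s$. So $P_c$ is strictly increasing in $\gamma$ near $0$, and $p_m>q_m$.

At $\gamma=0$ we have $x_1=x_*$, $\kappa w=\rho^2x_*$ and $\kappa b=(1+x_*)/(m+x_*)$. Also $g\ge\max\{1-y_1,w\}$ at $s=0$. Consequently
$$\frac{a_1y_1}w=\frac{x_*}{1+x_*}\Big(1+\frac1{\rho^2(m+x_*)}\Big),\qquad h_0\le3\min\Big\{\tau,\ \frac1{\rho^2x_*(m+x_*)}\Big\}.$$

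In (ii), $x_*\to\infty$ as $c\to\infty$. The left side of (B.7) is $1+(\rho^{-2}-1)/x_*+O(x_*^{-2})$, which eventually exceeds $1$.

In (iii), $m\rho^2\to0$, so $\sqrt m\,T_m$ is asymptotically standard normal under $\sigma^*$. At $c=c^*$ we therefore have $m\kappa\to\zeta^2$ and $\tau\to\zeta^{-2}$, and (1) gives $mx_*\to\zeta^2$. The lower limit of the left side of (B.7) is at least $(\zeta^2-3)/\beta^2>1$. ∎

## References

Alvarez, L., B. Ferman and K. Wüthrich (2025). Inference with few treated units. arXiv:2504.19841.

Bakirov, N. K. (1989). An extremal property of the Student distribution. *Journal of Mathematical Sciences* 44, 433–440.

Bakirov, N. K. (1998). Nonhomogeneous samples in the Behrens–Fisher problem. *Journal of Mathematical Sciences* 89, 1460–1467.

Bakirov, N. K. and G. J. Székely (2006). Student's t-test for Gaussian scale mixtures. *Journal of Mathematical Sciences* 139, 6497–6505.

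Conley, T. G. and C. R. Taber (2011). Inference with "difference in differences" with a small number of policy changes. *Review of Economics and Statistics* 93, 113–125.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 571–575.

Ferman, B. and C. Pinto (2019). Inference in differences-in-differences with few treated groups and heteroskedasticity. *Review of Economics and Statistics* 101, 452–467.

Hagemann, A. (2025). Inference with a single treated cluster. *Review of Economic Studies*, doi:10.1093/restud/rdaf002.

Ibragimov, R. and U. K. Müller (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics* 28, 453–468.

Ibragimov, R. and U. K. Müller (2016). Inference with few heterogeneous clusters. *Review of Economics and Statistics* 98, 83–96.

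Lau, C. P. and X. Li (2025). Cluster-robust inference with a single treated cluster using the t-test. arXiv:2511.05710.
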